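\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage[shortlabels]{enumitem}

\newcommand{\ik}{\textbf{IK}\xspace}
\newcommand{\fik}{\textbf{FIK}\xspace}
\newcommand{\lik}{\textbf{LIK}\xspace}
\newcommand{\sik}{\textbf{SIK}\xspace}
\newcommand{\ck}{\textbf{CK}\xspace}
\newcommand{\wk}{\textbf{WK}\xspace}
\newcommand{\kk}{\textbf{K}\xspace}
\newcommand{\expspace}{\textsf{EXPSPACE}\xspace}
\newcommand{\ax}[1]{\mathsf{k#1}}
\newcommand{\wcd}{\mathsf{wCD}}
\newcommand{\fc}{(\mathsf{FC})}
\newcommand{\bc}{(\mathsf{BC})}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\pF}{\mathsf{F}}

\begin{document}

\title{Compositional First-Order Translations of Intuitionistic Modal Logics: None for FIK, and an EXPSPACE-Complete Least Extension with One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{First-Order Translations of Intuitionistic Modal Logics}
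\institute{}
\maketitle

\begin{abstract}
Simpson's sixth criterion asks that an intuitionistic modal logic be explained in intuitionistic terms. The logic \ik meets it through the standard translation into intuitionistic first-order logic, but has no known elementary decision procedure. The weaker logic \fik is elementary and meets the other five criteria, and it has been suggested that a different translation might account for it.
We study all compositional first-order translations: atoms become unconstrained predicates, the propositional connectives are kept, and the modalities are given by arbitrary formulas over an arbitrary theory.
We prove that a diamond so defined which distributes over finite disjunctions is always the existential quantifier along a definable relation. Classically this is false. It follows that \fik has no such translation, although the constructive logics \ck and \wk do.
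We then determine the least extension of \fik that has one. It lies strictly between \fik and \ik, meets the first five criteria, has doubly exponential countermodels and is \expspace-complete.
This complexity is optimal: every normal logic contained in classical \kk that has such a translation is \expspace-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

Classical modal logic \kk has many intuitionistic counterparts. They include the constructive logics \ck~\cite{BPR} and \wk~\cite{Wij}, Fischer Servi's \ik~\cite{FS}, and the more recent \fik~\cite{FIK} and \lik~\cite{LIK}. They are usually compared by means of Simpson's criteria~\cite{Sim}, which we number as in~\cite{GGO}:
\begin{enumerate}[$(i)$]
\item conservativity over intuitionistic propositional logic;
\item the disjunction property;
\item independence of $\Box$ and $\Diamond$;
\item normality, so that in particular $\Diamond$ distributes over finite disjunctions;
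\item collapse to \kk when excluded middle is added;
\item an intuitionistic explanation of the modalities, understood as a translation making the logic a fragment of intuitionistic first-order logic.
\end{enumerate}
The logic \ik meets all six, the last one by the standard translation. The constructive logics fail $(iv)$ and $(v)$. The logic \fik meets $(i)$--$(v)$, but it is not the logic of the standard translation.

Gao, Girlando and Olivetti~\cite{GGO} isolate the difference between the two normal systems. Their bi-nested calculus for \ik extends the one for \fik by a single rule. This rule expresses \emph{backward confluence}, the frame condition to which they attribute first-order interpretability. The condition appears to be costly. No elementary upper bound is known for \ik, whereas Gao and Olivetti~\cite{GO} have placed \fik in \expspace. They count this in favour of \fik, and suggest that logics which miss $(vi)$ for the standard translation may have other translations. This raises two questions:
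\begin{enumerate}[(a)]
\item Is \fik a fragment of intuitionistic first-order logic under \emph{some} reading of its modalities?
\item If any reading is allowed in $(vi)$, can all six criteria be met by a logic of elementary complexity, and how low can that complexity be?
\end{enumerate}

In this work we answer both for \emph{compositional first-order translations}, which we simply call translations. The modalities may be defined by any first-order formulas, in any signature and over any intuitionistic theory. We keep just two features of the standard translation: the propositional connectives denote themselves, and atoms denote predicates about which nothing is assumed. The first excludes codings of the bi-relational semantics, which explain implication away. The second makes the explanation apply to arbitrary propositions.

The answer to (a) is negative. We prove that in intuitionistic first-order logic every definable operator that provably preserves finite unions is the existential quantifier along a definable relation (Theorem~\ref{thm:rigid}). So $(iv)$ and $(vi)$ together force the standard translation of $\Diamond$. Consequently \fik, \lik and the normal logic without $\ax4$ considered by Das and Marin~\cite{DM} have no translation. The weaker logics \ck and \wk do have one.

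The answer to (b) is positive, because $\Box$ is not forced in the same way. Among the extensions of \fik that have a translation there is a least one, which we call \sik (Theorem~\ref{thm:sik}). It lies strictly between \fik and \ik and meets $(i)$--$(v)$. Its translation needs no background axioms and is classically equivalent to the standard one. We show that \sik has countermodels of doubly exponential size and is in \expspace (Theorem~\ref{thm:upper}). Finally, every normal logic contained in \kk that has a translation is \expspace-hard (Theorem~\ref{thm:lower}). Thus, with $(vi)$ read in this way, the least complexity at which Simpson's criteria can be met is exactly \expspace.

The closest earlier work starts from a fixed translation. Simpson~\cite{Sim} identifies the logic of the standard translation, and de Groot, Marcos and Stefanes~\cite{GMS} characterise its image by bisimulation invariance. De Groot~\cite{dG} obtains a monotone modal logic from a neighbourhood translation. Our translations of \ck and \wk are in that spirit; see also Kojima's neighbourhood semantics~\cite{Koj}. In classical logic, van Benthem~\cite{vB} studies definable operators that preserve \emph{arbitrary} unions. We show that intuitionistically finite unions suffice. Our main tool for this is Aczel's slash~\cite{Acz}; other borrowed techniques are credited where they are used.

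The paper is organised as follows. Section~\ref{sec:prelim} introduces the logics and the translations. Section~\ref{sec:rigid} proves that normal diamonds are relational. Section~\ref{sec:sik} presents \sik, and Section~\ref{sec:upper} gives its decision procedure. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:concl} lists open questions.

\section{Modal logics and first-order translations}\label{sec:prelim}

Modal formulas are built from atoms, $\bot$ and $\top$ by $\wedge,\vee,\supset,\Box,\Diamond$, and $\neg A$ abbreviates $A\supset\bot$. We use the following axioms.
\[
\begin{array}{ll@{\qquad}ll}
\ax1 & \Box(A\supset B)\supset(\Box A\supset\Box B) &
\ax4 & (\Diamond A\supset\Box B)\supset\Box(A\supset B)\\
\ax2 & \Box(A\supset B)\supset(\Diamond A\supset\Diamond B) &
\ax5 & \neg\Diamond\bot\\
\ax3 & \Diamond(A\vee B)\supset(\Diamond A\vee\Diamond B) &
\wcd & \Box(A\vee B)\supset((\Diamond A\supset\Box B)\supset\Box B)
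\end{array}
\]
A \emph{logic} is a set of formulas that contains intuitionistic propositional logic, $\ax1$ and $\ax2$, and is closed under substitution, modus ponens and necessitation. It is \emph{normal} if it contains $\ax3$ and $\ax5$. The least logic is \ck, and $\wk=\ck+\ax5$. The least normal logics containing $\wcd$ and $\ax4$ are \fik and \ik respectively.

\begin{definition}
An \emph{\fik-model} is a tuple $(W,\leq,R,V)$, where $\leq$ is a pre-order on $W$, $V$ is a $\leq$-monotone map from worlds to sets of atoms, and $R\subseteq W\times W$ satisfies forward confluence:
\begin{itemize}
\item[$\fc$] if $x\leq x'$ and $xRz$, then $x'Rz'$ for some $z'\geq z$.
\end{itemize}
It is an \emph{\ik-model} if $R$ also satisfies backward confluence:
\begin{itemize}
\item[$\bc$] if $xRz$ and $z\leq z'$, then $x'Rz'$ for some $x'\geq x$.
\end{itemize}
Propositional connectives are forced as usual. Moreover $x\Vdash\Diamond A$ iff some $R$-successor of $x$ forces $A$, and $x\Vdash\Box A$ iff $z\Vdash A$ whenever $x\leq x'Rz$.
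\end{definition}

Forcing is hereditary along $\leq$. The logics \fik and \ik are sound and complete for their models~\cite{FIK,FS}. The logic $\lik\supseteq\fik$ is that of the \fik-models which are \emph{downward confluent}: if $x\leq x'Rz'$, then $xRz$ for some $z\leq z'$~\cite{LIK}.

A \emph{forest} is a directed graph without cycles in which each node has at most one parent. The following is a form of Simpson's lifting lemma~\cite{Sim}.

\begin{lemma}[Lifting]\label{lem:lift}
Let $f$ be an edge-preserving map from a forest to an \ik-model, $a$ a node, and $w\geq f(a)$. There is an edge-preserving map $f'$ with $f'(a)=w$ and $f'\geq f$ pointwise.
\end{lemma}
\begin{proof}
Keep $f$ outside the connected component of $a$. Inside it, define $f'$ by induction on the distance from $a$. Each other node has exactly one neighbour closer to $a$. Use $\fc$ if that neighbour is its parent, and $\bc$ if it is its child.\qed
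\end{proof}

For first-order formulas, $\vdash$ denotes intuitionistic derivability with equality. If $\varphi(P)$ contains a predicate symbol $P$, then $\varphi(\psi)$ is the result of substituting the formula $\psi(y)$ for $P(y)$, avoiding capture. For instance, $\varphi(P\vee Q)$ is obtained with $P(y)\vee Q(y)$.

\begin{definition}\label{def:tr}
A \emph{translation} is a triple $\tau=(\Theta,\beta,\delta)$. Here $\Theta$ is a set of first-order sentences, and $\beta(x;P)$ and $\delta(x;P)$ are formulas with free variables among $x$, in the signature of $\Theta$ extended by a new predicate $P$. With a further new predicate $P_p$ for each atom $p$, we put
\[
p^\tau(x)=P_p(x),\qquad (\Box A)^\tau(x)=\beta(x;A^\tau),\qquad (\Diamond A)^\tau(x)=\delta(x;A^\tau),
\]
and let $(\cdot)^\tau$ commute with $\bot,\top,\wedge,\vee,\supset$. We set $L(\tau)=\{A\mid\Theta\vdash\forall x\,A^\tau(x)\}$. A logic \emph{has a translation} if it equals $L(\tau)$ for some $\tau$.
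\end{definition}

The letter $x$ may stand for a tuple of variables of any fixed length, which is then the arity of $P$ and of each $P_p$. Equality of tuples is componentwise.

Derivability from $\Theta$ is preserved by substitution for the new predicates. Hence $L(\tau)$ is closed under substitution, and its members hold of arbitrary first-order formulas in place of the $P_p$. Moreover, $\forall y(P(y)\leftrightarrow Q(y))$ implies $\varphi(P)\leftrightarrow\varphi(Q)$ for every $\varphi$. So $L(\tau)$ is a logic as soon as it contains $\Box\top$, $\ax1$ and $\ax2$. In that case it contains $\Box p\supset\Box(p\vee q)$, and therefore $\beta$ is \emph{monotone}:
\[
\Theta,\ \forall y(P(y)\supset Q(y))\ \vdash\ \beta(x;P)\supset\beta(x;Q).
\]
The same holds for $\delta$.

\begin{example}
The \emph{standard translation} has $\Theta=\emptyset$, $\beta=\forall y(\pS(x,y)\supset P(y))$ and $\delta=\exists y(\pS(x,y)\wedge P(y))$. Its logic is \ik~\cite{Sim}.
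\end{example}

Logics without any confluence condition can have translations too.

\begin{proposition}\label{prop:ck}
Both \ck and \wk have a translation with $\Theta=\emptyset$.
\end{proposition}
\begin{proof}
Let $L$ be either logic. Take binary predicates $\mathsf N,\mathsf M,\mathsf E$. Write $i\subseteq P$ for $\forall y(\mathsf E(i,y)\supset P(y))$, and $k\subseteq i\cap j$ for $\forall y(\mathsf E(k,y)\supset\mathsf E(i,y)\wedge\mathsf E(j,y))$. Let $\theta$ be the conjunction of the universal closures of $\exists i\,\mathsf N(x,i)$, of
\[
\mathsf N(x,i)\wedge\mathsf X(x,j)\supset\exists k(\mathsf X(x,k)\wedge k\subseteq i\cap j)\qquad\text{for }\mathsf X\in\{\mathsf N,\mathsf M\},
\]
and, for \wk only, of $\mathsf M(x,i)\supset\neg(i\subseteq\bot)$. Put
\[
\beta=\theta\supset\exists i(\mathsf N(x,i)\wedge i\subseteq P),\qquad
\delta=\theta\wedge\exists i(\mathsf M(x,i)\wedge i\subseteq P).
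\]
The conjuncts of $\theta$ give, in order, $\Box\top$, $\ax1$, $\ax2$ and $\ax5$. So $L\subseteq L(\tau)$.

For the converse we build a first-order Kripke model. A node is a map $f$ into the prime theories of $L$, whose domain consists of all modal formulas and finitely many natural numbers. Its individuals are the elements of that domain. Let $f\leq f'$ if the domain grows and $f(a)\subseteq f'(a)$ for all $a$. At $f$, the atoms $P_p(a)$, $\mathsf E(C,a)$, $\mathsf N(a,C)$ and $\mathsf M(a,C)$ hold iff $f(a)$ contains $p$, $C$, $\Box C$ and $\Diamond C$ respectively. Here $C$ is a formula, and no other atoms with these predicates hold.

A new individual can always be sent to any prime theory. Hence $\theta$ is forced: the witnesses are $\top$ and conjunctions, and in \wk, if $\Diamond C$ lies in a prime theory, then $C$ lies in one too. By induction, $f\Vdash B^\tau(a)$ iff $B\in f(a)$. For implication, enlarge $f(a)$ alone. For the modalities, the induction hypothesis shows that $f\Vdash C\subseteq B^\tau$ iff $C\supset B\in L$, and both modalities are monotone in $L$. Every formula outside $L$ is thus refuted.\qed
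\end{proof}

\section{Normal diamonds are relational}\label{sec:rigid}

We recall two standard facts~\cite{Acz,TvD}. A set of sentences is \emph{saturated} if it is consistent and deductively closed, contains a disjunct of each of its disjunctions, and contains a closed instance of each of its existential sentences. First, if $\Theta\nvdash\varphi$, then $\Theta$ extends to a saturated set omitting $\varphi$, in a language with new constants.

Second, let $\Delta$ be a consistent set of sentences in a language with constants. The \emph{slashed} sentences are defined by induction:
\begin{itemize}
\item an atomic sentence, $\bot$ or $\top$ is slashed iff $\Delta$ derives it;
\item $\varphi\wedge\psi$ is slashed iff both conjuncts are, and $\varphi\vee\psi$ iff some disjunct is;
\item $\exists y\varphi$ is slashed iff some closed instance is;
\item $\varphi\supset\psi$ is slashed iff $\Delta$ derives it, and $\psi$ is slashed whenever $\varphi$ is;
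\item $\forall y\varphi$ is slashed iff $\Delta$ derives it and all closed instances are slashed.
\end{itemize}
Slashed sentences are derivable from $\Delta$. The equality axioms are slashed, being derivable universal Horn sentences. If all members of $\Delta$ are slashed, then so are all its consequences, and hence $\Delta$ has the disjunction property.

\begin{theorem}\label{thm:rigid}
Let $\Theta$ be any theory not containing $P$ or $Q$, and let $\delta(x;P)$ be a formula not containing $Q$ such that
\[
\Theta\vdash\delta(x;P\vee Q)\leftrightarrow\delta(x;P)\vee\delta(x;Q).
\]
Let $\rho(x,y)$ be obtained from $\delta$ by substituting $z=y$ for $P(z)$. Then
\[
\Theta\vdash\delta(x;P)\leftrightarrow\delta(x;\bot)\vee\exists y(\rho(x,y)\wedge P(y)).
\]
\end{theorem}
\begin{proof}
Treat $x$ as constants and omit it. The hypothesis makes $\delta$ monotone, which gives the implication from right to left. Suppose the other implication is not derivable. Then some saturated $\Gamma\supseteq\Theta$ contains $\delta(P)$ but not $\delta(\bot)\vee\exists y(\rho(y)\wedge P(y))$. With new predicates $Q_1,Q_2$, let
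\[
\Delta=\Gamma\cup\{Q_1(t),Q_2(t)\mid P(t)\in\Gamma\}\cup\{\forall y(P(y)\supset Q_1(y)\vee Q_2(y))\}.
\]
Substituting $P$ for $Q_1$ and $Q_2$ shows that $\Delta$ is conservative over $\Gamma$. In particular it is consistent.

By conservativity and saturation, an induction shows that a sentence without $Q_1,Q_2$ is slashed for $\Delta$ iff it belongs to $\Gamma$. The new atomic axioms are slashed. So is the last axiom: if $P(t)$ is slashed, then $P(t)\in\Gamma$, so $Q_1(t)$ is slashed. Hence $\Delta$ has the disjunction property.

By monotonicity $\Delta\vdash\delta(Q_1\vee Q_2)$, and so $\Delta\vdash\delta(Q_1)\vee\delta(Q_2)$. By symmetry we may assume $\Delta\vdash\delta(Q_1)$. Let $Q_1(t_1),\dots,Q_1(t_m)$ be the atomic axioms for $Q_1$ used in a derivation. In it, substitute $y=t_1\vee\dots\vee y=t_m$ for $Q_1(y)$, and $\top$ for $Q_2(y)$. Every axiom used becomes a member of $\Gamma$, and hence so does the conclusion.

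If $m=0$, this conclusion is $\delta(\bot)$. Otherwise the hypothesis on $\delta$ and saturation give $\rho(t_i)\in\Gamma$ for some $i$, and also $P(t_i)\in\Gamma$. Both cases contradict the choice of $\Gamma$.\qed
\end{proof}

\begin{example}
The theorem fails for classical derivability. Over linear orders without a last element, the formula $\delta(P)=\forall z\exists y(z<y\wedge P(y))$ classically preserves finite unions. It is true of the whole domain, but false of every singleton.
\end{example}

\begin{corollary}\label{cor:rel}
If $L(\tau)$ is a normal logic, then $\Theta$ derives
\[
\delta(x;P)\leftrightarrow\exists y(\rho(x,y)\wedge P(y))
\quad\text{and}\quad
\beta(x;P)\supset\forall y(\rho(x,y)\supset P(y)).
\]
In particular, $L(\tau)$ contains every $\Box$-free theorem of \ik.
\end{corollary}
\begin{proof}
The equivalence follows from Theorem~\ref{thm:rigid} and $\ax5$. Assume $\beta(x;P)$ and $\rho(x,y)$. Apply the \ck-theorem $\Box p\wedge\Diamond q\supset\Diamond(p\wedge q)$, with $q$ read as equality to $y$. By the equivalence there is a $z$ with $P(z)$ and $z=y$, so $P(y)$. The last claim is soundness of the standard translation, with $\rho$ for $\pS$.\qed
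\end{proof}

\begin{theorem}\label{thm:no}
No logic $L$ with $\ck+\ax3\subseteq L\subseteq\lik$ has a translation. In particular, \fik, \lik and $\ck+\ax3+\ax5$ have none.
\end{theorem}
\begin{proof}
Suppose $L=L(\tau)$. Intuitionistically, $\exists y(\rho\wedge\neg\neg P)$ implies $\neg\neg\exists y(\rho\wedge P)$. So Theorem~\ref{thm:rigid} puts $\Diamond\neg\neg p\supset\neg\neg\Diamond p$ in $L$. Now take three worlds $x,y,y'$, with $R=\{(x,y)\}$, with $y<y'$ as the only strict inequality, and with $p$ true only at $y'$. This model is forward and downward confluent. The world $x$ forces $\Diamond\neg\neg p$ and $\neg\Diamond p$, so the formula is not in \lik.\qed
\end{proof}

\section{The least extension of FIK with a translation}\label{sec:sik}

By Corollary~\ref{cor:rel}, the successors that witness diamonds behave as in \ik. A box, however, may be refuted at further successors. This suggests the following semantics.

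\begin{definition}
A \emph{supported model} is a tuple $(W,\leq,R,S,V)$ such that
\begin{itemize}
\item $(W,\leq,S,V)$ is an \ik-model and $S\subseteq R\subseteq W\times W$;
\item if $xRy$, then $xSz$ for some $z\geq y$.
\end{itemize}
Formulas are evaluated in $(W,\leq,R,V)$. The logic \sik is the set of formulas valid in all supported models.
\end{definition}

The relation $R$ inherits $\fc$ from $S$, so $(W,\leq,R,V)$ is an \fik-model. By heredity, $\Diamond$ can equally be evaluated along $S$. Every \ik-model is supported, with $S=R$. Hence $\fik\subseteq\sik\subseteq\ik$.

\begin{example}\label{ex:k4}
Take four worlds $x,y,y',z$, with $y<y'$ and $y<z$ as the only strict inequalities. Let $S=\{(x,z)\}$ and $R=S\cup\{(x,y)\}$, and let $p$ be true only at $y'$. This model is supported. The world $x$ forces $\Diamond p\supset\Box\bot$ but not $\Box(p\supset\bot)$. So $\ax4\notin\sik$.
\end{example}

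We now define the translation $\sigma$ of \sik. It has $\Theta=\emptyset$, a binary predicate $\pS$ and a unary predicate $\pF$. Write $j_e\varphi$ for the relativised double negation $(\varphi\supset\pF(e))\supset\pF(e)$, and put
\begin{align*}
\Phi_e(x;P)&=\forall y\bigl(j_e\pS(x,y)\supset P(y)\vee\pF(e)\bigr),\\
\beta(x;P)&=\forall y(\pS(x,y)\supset P(y))\ \wedge\ \forall e\,j_e\Phi_e(x;P),\\
\delta(x;P)&=\exists y(\pS(x,y)\wedge P(y)).
\end{align*}
Classically $j_e\varphi$ is $\varphi\vee\pF(e)$, so the second conjunct of $\beta$ follows from the first. Thus $\sigma$ is classically equivalent to the standard translation.

\begin{theorem}\label{thm:sik}
$\sik=L(\sigma)$, and \sik is the least logic containing \fik that has a translation. Moreover $\fik\subsetneq\sik\subsetneq\ik$, and \sik meets criteria $(i)$--$(v)$.
\end{theorem}

The proof takes three lemmas. The first combines the canonical models of \ik~\cite{FS} and \fik~\cite{FIK}.

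\begin{lemma}\label{lem:least}
If $\fik\subseteq L(\tau)$, then $\sik\subseteq L(\tau)$.
\end{lemma}
\begin{proof}
Add a modality $\blacksquare$, translated by $\forall y(\rho(x,y)\supset P(y))$. Let $L^+$ consist of the extended formulas whose translation is derivable from $\Theta$. It is closed under modus ponens and both necessitation rules. It contains all instances of the \fik axioms for $(\Box,\Diamond)$. By Corollary~\ref{cor:rel}, it also contains all instances of the \ik axioms for $(\blacksquare,\Diamond)$ and of $\Box A\supset\blacksquare A$.

Let $W$ be the set of prime theories of $L^+$, ordered by inclusion, with atoms valued by membership. Write $\Box^-\Gamma=\{A\mid\Box A\in\Gamma\}$, and similarly for $\blacksquare$ and $\Diamond$. Put
\[
\Gamma R\Delta\iff\Box^-\Gamma\subseteq\Delta\subseteq\Diamond^-\Gamma,\qquad
\Gamma S\Delta\iff\blacksquare^-\Gamma\subseteq\Delta\subseteq\Diamond^-\Gamma.
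\]
Then $S\subseteq R$. We use the usual extension lemma: if $X$ derives no finite disjunction of members of $Y$, then some prime theory includes $X$ and avoids $Y$. By $\ax3$ and $\ax5$, the complement of $\Diamond^-\Gamma$ is closed under finite disjunctions. We claim:
\begin{itemize}
\item[$(*)$] if all finite conjunctions of members of $X$ lie in $\Diamond^-\Gamma$, then $\Gamma S\Delta$ for some $\Delta\supseteq X$.
\end{itemize}
Otherwise $\blacksquare(B\supset C)\in\Gamma$ for such a conjunction $B$ and some $C\notin\Diamond^-\Gamma$, contradicting $\ax2$. Taking a prime theory for $X$ in $(*)$ gives both the support condition and $\fc$ for $S$.

For $\bc$, let $\Gamma S\Delta$ and $\Delta\subseteq\Delta'$. We need a prime theory that includes $\Gamma\cup\{\Diamond B\mid B\in\Delta'\}$ and avoids $\{\blacksquare C\mid C\notin\Delta'\}$. If there is none, then $\Diamond B\supset\blacksquare C\in\Gamma$ for some $B\in\Delta'$ and $C\notin\Delta'$. By $\ax4$ we get $B\supset C\in\Delta\subseteq\Delta'$, a contradiction. So the model is supported.

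Finally we show that $\Gamma\Vdash A$ iff $A\in\Gamma$, for $\blacksquare$-free $A$. The propositional cases are standard, and the case of $\Diamond$ follows from $(*)$ and the definition of $R$. If $\Box B\in\Gamma$, then clearly $\Gamma\Vdash\Box B$.

Suppose $\Box B\notin\Gamma$. Let $\Gamma'\supseteq\Gamma$ be a maximal theory omitting $\Box B$; it is prime. If no $R$-successor of $\Gamma'$ omits $B$, then $\Box(C\vee B)\in\Gamma'$ for some $C$ with $\Diamond C\notin\Gamma'$. By maximality $\Diamond C\supset\Box B\in\Gamma'$. Then $\wcd$ gives $\Box B\in\Gamma'$, a contradiction.

Hence every formula outside $L(\tau)$ is refuted in a supported model.\qed
\end{proof}

\begin{lemma}\label{lem:sound}
$\fik\subseteq L(\sigma)$.
\end{lemma}
\begin{proof}
We omit $x$. Both $j_e$ and $\Phi_e$ are monotone and preserve finite conjunctions, and hence so does $\beta$. This gives $\Box\top$ and $\ax1$. The axioms $\ax2$, $\ax3$ and $\ax5$ hold as for the standard translation.

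For $\wcd$, assume $\beta(P\vee Q)$ and $\delta(P)\supset\beta(Q)$. If $\pS(y)$, then $P(y)$ or $Q(y)$. In the first case we have $\delta(P)$, hence $\beta(Q)$, hence again $Q(y)$. This proves the first conjunct of $\beta(Q)$.

For the second, fix $e$ and assume $\Phi_e(Q)\supset\pF(e)$. We must derive $\pF(e)$. Now $\beta(Q)$ implies $\pF(e)$, and so does $\delta(P)$. Since $j_e\Phi_e(P\vee Q)$ holds, we may assume $\Phi_e(P\vee Q)$. If $j_e\pS(y)$ and $P(y)$, then $\pS(y)$ implies $\delta(P)$ and thus $\pF(e)$; so $\pF(e)$ holds. Therefore $\Phi_e(P\vee Q)$ yields $\Phi_e(Q)$, and $\pF(e)$ follows.\qed
\end{proof}

For the converse we turn a supported model into a first-order Kripke model. Its individuals are tokens placed on worlds, which move upwards as the stage increases. An $R$-edge is represented provisionally. It can later be made into an $S$-edge, but it can be abandoned only by making a proposition $\pF(e)$ true.

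\begin{lemma}\label{lem:faithful}
$L(\sigma)\subseteq\sik$.
\end{lemma}
\begin{proof}
Let $(W,\leq,R,S,V)$ be a supported model. Put $\kappa=|W|+\aleph_0$, and fix a set of more than $\kappa$ tokens. A \emph{stage} $s$ consists of
\begin{itemize}
\item a forest on a set $D$ of at most $\kappa$ tokens, each edge being \emph{solid} or \emph{pending};
\item a map $f:D\to W$, an \emph{anchor} $c\in D$ and a \emph{flag} $e\in D$.
\end{itemize}
We require that $f$ sends solid edges to $S$-edges and pending edges to $R$-edges, and that pending edges start at $c$. We also require \emph{fullness}: if $f(a)Sv$, then $f(b)=v$ for some solid edge $(a,b)$. Fullness can always be achieved by adding new tokens as solid children, in $\omega$ steps. We do this tacitly below.

Let $s\leq s'$ if all of the following hold:
\begin{enumerate}[(1)]
\item $D\subseteq D'$, $f\leq f'$ on $D$, and solid edges of $s$ are solid edges of $s'$;
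\item every edge of $s'$ with target in $D$ is an edge of $s$;
\item either $e'\notin D$, or else $e'=e$, $c'=c$, $f'(c)=f(c)$ and every edge of $s$ is an edge of $s'$.
\end{enumerate}
This is a pre-order. The individuals at $s$ are the tokens in $D$. At $s$, let $\pS(a,b)$ hold iff $(a,b)$ is solid, $\pF(a)$ iff $a\neq e$, and $P_p(a)$ iff $p\in V(f(a))$. These atoms persist by (1) and (3), so we have a Kripke model. There are three ways to pass to a later stage.
\begin{description}
\item[Move.] If $w\geq f(a)$, some later stage has anchor $a$, placed at $w$. Delete the pending edges, apply Lemma~\ref{lem:lift} to $S$, and take a new token as the flag.
\item[Add.] If $f(c)Rv$, some later stage with the same flag has an edge $(c,b)$ with $b$ placed at $v$. Take a new token $b$ and a pending edge.
\item[Fix.] Every edge $(c,b)$ is solid at some later stage with the same flag. If it is pending, choose $z\geq f(b)$ with $f(c)Sz$. The tree rooted at $b$ does not contain $c$, so all its edges are solid. Lift it so that $b$ is placed at $z$, and make $(c,b)$ solid.
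\end{description}

We show by induction that $s\Vdash A^\sigma(a)$ iff $f(a)\Vdash A$. The case of $\supset$ follows from (1) and Move, and the case of $\Diamond$ from fullness. The only other nontrivial case is $A=\Box B$.

Suppose $f(a)\Vdash\Box B$, and let $s'\geq s$. If $(a,b)$ is an edge of $s'$, then $f(a)\leq f'(a)Rf'(b)$, so $s'\Vdash B^\sigma(b)$. This gives the first conjunct of $\beta$. Next suppose that $s'$ forces $j_o\pS(a,b)$ but not $\pF(o)$, where $o,b\in D'$. Then $s'$ does not force $\pS(a,b)\supset\pF(o)$, so $(a,b)$ is solid at some later stage. By (2) it is an edge of $s'$, and hence $s'\Vdash B^\sigma(b)$. Thus $s$ forces $\forall o\,\Phi_o(a;B^\sigma)$, which implies the second conjunct.

Suppose instead that $f(a)\leq wRv$ and $v\nVdash B$. Move gives $s'\geq s$ with anchor $a$ placed at $w$. Let $e'$ be its flag. Consider any $s''\geq s'$ that does not force $\pF(e')$. Its flag is $e'$, so by (3) its anchor is still $a$, placed at $w$. Add gives $t\geq s''$ with flag $e'$ and an edge $(a,b)$ with $b$ placed at $v$.

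By (3), this edge is present at every stage above $t$ with flag $e'$. By Fix, no such stage forces $\pS(a,b)\supset\pF(e')$. Hence $t\Vdash j_{e'}\pS(a,b)$. But $t$ forces neither $B^\sigma(b)$ nor $\pF(e')$, so $s''\nVdash\Phi_{e'}(a;B^\sigma)$. As $s''$ was arbitrary, $s'$ forces $\Phi_{e'}(a;B^\sigma)\supset\pF(e')$. Since $s'\nVdash\pF(e')$, the second conjunct of $\beta(a;B^\sigma)$ fails at $s$. This completes the induction.

Every world is occupied by a token at some stage, so a formula refuted in the supported model is not in $L(\sigma)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sik}]
Lemmas~\ref{lem:least}--\ref{lem:faithful} give $\sik=L(\sigma)$, and Lemma~\ref{lem:least} gives minimality. The inclusions are strict by Theorem~\ref{thm:no} and Example~\ref{ex:k4}. Criteria $(i)$ and $(iii)$ pass down from \ik, and $(iv)$ passes up from \fik. Criterion $(v)$ holds for \sik because it holds for both. For $(ii)$, take the disjoint union of supported countermodels of $A$ and $B$, and add a least world with no atoms and no $R$-edges. The result is a supported countermodel of $A\vee B$.\qed
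\end{proof}

\section{Countermodels and a decision procedure}\label{sec:upper}

Fix a formula $A$ of modal depth $d$. Let $\Sigma$ be its set of subformulas, $N=|\Sigma|$, and $\Sigma_k$ the set of members of $\Sigma$ of modal depth at most $k$. We build countermodels from finite trees, which correspond to the saturated sequents without implication blocks of~\cite{GGO}. The new point is a polynomial bound on branching. In a supported model, one successor can refute $\Box B$ at a node for as long as the label of that node is unchanged. Accordingly, children are indexed by the alphabet
\[
I=\{\Diamond B\mid\Diamond B\in\Sigma\}\cup\{(\Box B,m)\mid\Box B\in\Sigma,\ 0\leq m\leq N\}.
\]

\begin{definition}
A \emph{tree of rank} $k\leq d$ is a nonempty prefix-closed set $T$ of words over $I$ of length at most $k$. A node $a$ has rank $\rk(a)=k-|a|$ and a label $T(a)\subseteq\Sigma_{\rk(a)}$. For formulas in $\Sigma_{\rk(a)}$ we require:
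\begin{itemize}
\item membership in $T(a)$ obeys the truth tables of $\bot,\top,\wedge,\vee$;
\item if $B\supset C$ and $B$ are in $T(a)$, then so is $C$;
\item if $\Box B\in T(a)$, then $B\in T(b)$ for every child $b$ of $a$;
\item $\Diamond B\in T(a)$ iff $B\in T(b)$ for some child $b$ of $a$.
\end{itemize}
For $c\in T$, the subtree $T|c=\{a\mid ca\in T\}$ has rank $\rk(c)$ and the inherited labels. We write $T\sqsubseteq T'$ if the ranks agree, $T\subseteq T'$, and $T(a)\subseteq T'(a)$ for all $a\in T$.
\end{definition}

\begin{definition}
A tree $U$ \emph{refutes $\Box B$ for} a label $X$ if its root label omits $B$ and contains every $C$ with $\Box C\in X$. A \emph{certificate} is a set $\mathcal C$ of trees such that, for all $T\in\mathcal C$ and $a\in T$:
\begin{enumerate}[(C1)]
\item if $B\supset C\in\Sigma_{\rk(a)}\setminus T(a)$, there is $T'\sqsupseteq T$ in $\mathcal C$ with $B\in T'(a)$ and $C\notin T'(a)$;
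\item if $\Box B\in\Sigma_{\rk(a)}\setminus T(a)$, there are $T'\sqsupseteq T$ in $\mathcal C$, a child $b$ of $a$ in $T'$, and $U\sqsubseteq T'|b$ in $\mathcal C$ that refutes $\Box B$ for $T'(a)$.
\end{enumerate}
It \emph{rejects} $A$ if it contains a tree of rank $d$ whose root label omits $A$.
\end{definition}

\begin{lemma}\label{lem:cert-model}
If a certificate $\mathcal C$ rejects $A$, then $A$ has a supported countermodel whose worlds are the pairs $(T,a)$ with $a\in T\in\mathcal C$.
\end{lemma}
\begin{proof}
Give $(T,a)$ the label and rank of $a$, and value atoms by labels. Define:
\begin{itemize}
\item $(T,a)\leq(T',a')$ iff $a'=ca$ for some $c$ with $T\sqsubseteq T'|c$;
\item $(T,a)\,S\,(T',b)$ iff $T'=T$ and $b$ is a child of $a$;
\item $xRy$ iff $xSz$ for some $z\geq y$, and the label of $y$ contains every $C$ such that $\Box C$ is in the label of $x$.
\end{itemize}
The relation $\leq$ is a pre-order, along which ranks are constant and labels grow. If $ai\in T$ with $i\in I$, then $(T,a)\leq(T',ca)$ and $(T,ai)\leq(T',cai)$ both say that $T\sqsubseteq T'|c$. This gives $\fc$ and $\bc$ for $S$. Clearly $S\subseteq R$, and the support condition holds by definition.

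By induction, a world of rank $k$ forces $B\in\Sigma_k$ iff $B$ is in its label. Diamonds are evaluated along $S$, so their case is the last condition on trees. An implication or box in the label is forced, by growth of labels, the conditions on trees and the definition of $R$. An implication outside the label is refuted by (C1). For a box outside the label, (C2) gives $(T,a)\leq(T',a)\,R\,(U,\varepsilon)$, because $(U,\varepsilon)\leq(T',b)$.\qed
\end{proof}

\begin{lemma}\label{lem:model-cert}
If $A\notin\sik$, then some certificate rejects $A$.
\end{lemma}
\begin{proof}
Fix a supported countermodel. A \emph{realisation} of a tree $T$ is a map $f$ into it that sends edges to $S$-edges and satisfies $T(a)=\{B\in\Sigma_{\rk(a)}\mid f(a)\Vdash B\}$. Consider these conditions on all nodes $a$:
\begin{enumerate}[({I}1)]
\item $a\cdot\Diamond B$ is a node iff $\Diamond B\in T(a)$, and then its label contains $B$.
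\item If $b=a\cdot(\Box B,m)$ is a node, then $m\leq|T(a)|$. If moreover $m=|T(a)|$, then some basic $U\sqsubseteq T|b$ refutes $\Box B$ for $T(a)$.
\end{enumerate}
Here a tree is \emph{basic} if it has a realisation, satisfies (I1), and uses only letters $\Diamond B$. Realised labels satisfying (I1) automatically meet the conditions on trees. Let $\mathcal C$ consist of the trees that have a realisation and satisfy (I1) and (I2). It contains all basic trees. By repeatedly choosing $S$-successors as witnesses for diamonds, we get a basic tree of any rank with its root at any given world. In particular $\mathcal C$ has a tree of rank $d$ omitting $A$ at the root.

Let $f$ realise $T\in\mathcal C$, and let $w\geq f(a)$. To \emph{raise $a$ to $w$}, apply Lemma~\ref{lem:lift}, relabel according to the new map, and attach basic trees for the children now required by (I1). The result $T'\sqsupseteq T$ satisfies (I2). Indeed, suppose $a'\cdot(\Box B,m)$ is a node and $m=|T'(a')|$. That node was already in $T$, so $m\leq|T(a')|$ and hence $T'(a')=T(a')$. The old $U$ therefore still serves. So $T'\in\mathcal C$, and $T'$ is basic if $T$ is. Raising immediately gives (C1).

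For (C2), choose $f(a)\leq wRv$ with $v\nVdash B$, and then $z\geq v$ with $wSz$. Raise $a$ to $w$ to obtain $T_1$, and let $b=a\cdot(\Box B,|T_1(a)|)$. If $b\in T_1$, then (I2) gives (C2) with $T'=T_1$.

Otherwise take a basic tree $U$ of rank $\rk(a)-1$ with its root at $v$. It refutes $\Box B$ for $T_1(a)$, since $wRv$. Raise the root of $U$ to $z$, and attach the resulting basic tree to $T_1$ at $b$. The tree $T'$ so obtained is realised, since $wSz$. It satisfies (I2) at $b$ thanks to $U$, and at the old nodes because their labels are unchanged and their subtrees have only grown. Hence $T'\in\mathcal C$, and (C2) holds.\qed
\end{proof}

\begin{theorem}\label{thm:upper}
\sik is in \expspace. Every formula outside \sik with $N$ subformulas has a supported countermodel with $2^{2^{O(N\log N)}}$ worlds.
\end{theorem}
\begin{proof}
We have $|I|\leq N(N+1)$ and $d<N$. So a tree has at most $M=(|I|+1)^d=2^{O(N\log N)}$ nodes, and there are $2^{O(NM)}$ trees. Lemmas~\ref{lem:cert-model} and~\ref{lem:model-cert} give the bound on countermodels.

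Call $T$ \emph{good} if it has witnesses for (C1) and (C2) in which each $U$ is good, and each $T'$ is either $T$ itself or a good tree strictly above $T$. This recursion is well founded. Each call lowers the rank or strictly increases the tree, and a strict $\sqsubseteq$-chain has length at most $(N+1)M$. The good trees form a certificate. By induction along the recursion, every member of a certificate is good.

Thus $A\notin\sik$ iff some good tree of rank $d$ omits $A$ at its root. We test this by trying all witnesses in turn. The recursion has depth at most $(d+1)(N+1)M$, and each call stores a bounded number of trees and counters. The space used is $2^{O(N\log N)}$, besides the input.\qed
\end{proof}

\section{A lower bound for normal logics with a translation}\label{sec:lower}

Throughout this section, $L(\tau)$ is a normal logic contained in \kk. Note that containment in \kk follows from criterion $(v)$.

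\begin{theorem}\label{thm:lower}
Every normal logic contained in \kk that has a translation is \expspace-hard under polynomial-time reductions.
\end{theorem}

Corollary~\ref{cor:rel} will provide derivations. We also need countermodels, although we know nothing about $\Theta$. A \emph{product model of depth $n$} has as worlds the pairs $(w,u)$, where $w$ belongs to a pre-order $Z$ and $u\in\{0,1\}^{\leq n}$. We have $(w,u)\leq(w',u)$ for $w\leq w'$, and $(w,u)R(w,ub)$ for $|u|<n$ and $b\in\{0,1\}$. The valuation is any monotone one.

\begin{lemma}\label{lem:product}
If $A$ has modal depth at most $n$ and fails at a world $(w,\varepsilon)$ of a product model of depth $n$, then $A\notin L(\tau)$.
\end{lemma}
\begin{proof}
Take new atoms $r_u$ for $u\in\{0,1\}^{\leq n}$, and let $\lambda_u=r_u\wedge\bigwedge_{u'\neq u}\neg r_{u'}$. Put $\chi_u=\lambda_u$ if $|u|=n$, and otherwise
\[
\chi_u=\lambda_u\wedge\Diamond\chi_{u0}\wedge\Diamond\chi_{u1}\wedge\Box(\chi_{u0}\vee\chi_{u1}).
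\]
The formula $\chi_\varepsilon$ is classically satisfiable, so $\neg\chi_\varepsilon\notin L(\tau)$. Hence some node of a Kripke model $\mathcal K$ of $\Theta$ forces $\chi_\varepsilon^\tau$ of some individual.

Form the model $\mathcal K\times Z$, ordered componentwise, where $(k,w)$ carries the structure of $k$. The node $(k,w)$ forces the same formulas as $k$, so this is a model of $\Theta$. For atoms $p$ of $A$, reinterpret $P_p$: let $P_p(o)$ hold at $(k,w)$ iff $k\Vdash r_u^\tau(o)$ and $(w,u)\Vdash p$ for some $u$. We claim that if $k\Vdash\chi_u^\tau(o)$, and $B$ is a subformula of $A$ of modal depth at most $n-|u|$, then
\[
(k,w)\Vdash B^\tau(o)\iff(w,u)\Vdash B.
\]
The atomic case follows from $\lambda_u$, and the propositional cases from the persistence of $\chi_u^\tau(o)$.

Let $|u|<n$. By Corollary~\ref{cor:rel}, each $\rho$-successor of $o$ at $k$ satisfies $\chi_{u0}^\tau$ or $\chi_{u1}^\tau$, and both kinds occur. With the same corollary, this gives the case of $\Diamond$, and the case of $\Box$ from left to right. Finally, if $(w,u)\Vdash\Box C$, the induction hypothesis shows that $(k,w)$ forces $\forall y(\chi_{u0}^\tau(y)\vee\chi_{u1}^\tau(y)\supset C^\tau(y))$. It then forces $\beta(o;C^\tau)$ by monotonicity.

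The claim for $u=\varepsilon$ refutes $A^\tau$ in a model of $\Theta$.\qed
\end{proof}

We reduce from a succinct form of quantified Boolean formulas. An instance consists of $n\geq1$ in unary and a Boolean formula $C(z_1,\dots,z_m)$ in negation normal form. Its first $3(n+1)$ variables are also named $z_{j,i}$, for $1\leq j\leq3$ and $0\leq i\leq n$. Put $\ell=2^n$.

Two players write one bit per round. In round $r<\ell$ the bit $X_r$ is written, by Opponent if $r$ is even and by Prover if $r$ is odd. In round $\ell+i-1$ Prover writes $z_i$, for $1\leq i\leq m$. Prover wins if $C$ is true and, for each $j$, the bit $X_r$ with binary address $r=z_{j,1}\dots z_{j,n}$ equals $z_{j,0}$.

Deciding whether Prover has a winning strategy is \expspace-hard, by the following standard argument. Every \expspace language is accepted by an alternating machine in exponential time~\cite{CKS}, and we may assume that its binary choices alternate strictly. Let the first bits $X_r$ be these choices. Acceptance, given the choices, is computed by the usual tableau circuit of fan-in two. Its wiring is computable in polynomial time from gate numbers. Let further bits of Opponent be the gate values, with dummy bits in between. Prover must exhibit three bits showing that a gate value is wrong or that the output is $1$. Such triples are recognised in polynomial time, and hence by a formula $C$ with auxiliary variables.

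The encoding below combines Ladner's binary tree~\cite{Lad} with Statman's intuitionistic treatment of Boolean quantifiers~\cite{Sta}.

\begin{proof}[of Theorem~\ref{thm:lower}]
The leaves of a binary tree of depth $n$ represent the rounds $r<\ell$. For $b\in\{0,1\}$ we use atoms $a_1^b,\dots,a_n^b$ for the address of a leaf, $a_0^b$ for its bit, and $z_i^b$ for the last $m$ bits. The atoms $g$ and $h$ are the goals on entering and leaving a subtree, and $c_0,\dots,c_m$ are the final goals. Let $C^\circ$ be $C$ with $z_i^1$ and $z_i^0$ in place of the literals $z_i$ and $\neg z_i$.

Let $H$ be the conjunction of the following formulas, for $0\leq k<n$, $b\in\{0,1\}$ and $1\leq i\leq m$:
\begin{align}
&\Box^k\Diamond(a_{k+1}^b\wedge\Box^{n-k-1}a_{k+1}^b)\label{h1}\\
&\Box^k\bigl(\Diamond(a_{k+1}^0\wedge g)\supset g\bigr)\ \wedge\ \Box^k\bigl(h\supset\Box(a_{k+1}^1\supset h)\bigr)\label{h2}\\
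&\Box^k\bigl(\Diamond(a_{k+1}^1\wedge g)\supset\Box(a_{k+1}^0\supset h)\bigr)\ \wedge\ (c_0\supset h)\label{h3}\\
&\Box^n\bigl(a_n^0\wedge(a_0^0\supset h)\wedge(a_0^1\supset h)\supset g\bigr)\ \wedge\ \Box^n\bigl(a_n^1\wedge(a_0^b\supset h)\supset g\bigr)\label{h4}\\
&(z_i^b\wedge\Box^nz_i^b\supset c_i)\supset c_{i-1}\label{h5}\\
&\Bigl(C^\circ\wedge\textstyle\bigwedge_{j=1}^3\Diamond^n\bigwedge_{t=0}^n\bigl((a_t^0\wedge z_{j,t}^0)\vee(a_t^1\wedge z_{j,t}^1)\bigr)\Bigr)\supset c_m\label{h6}
\end{align}
The formula $H\supset g$ has modal depth $n$ and is computable in polynomial time. We show that it belongs to $L(\tau)$ iff Prover has a winning strategy.

\smallskip
\emph{Suppose Prover has a winning strategy.} Reason in $\Theta$ under the assumption $H^\tau(x)$, using Corollary~\ref{cor:rel} and writing $p(y)$ for $P_p(y)$. By \eqref{h1} there are $y_u$, for $u\in\{0,1\}^{\leq n}$, with $y_\varepsilon=x$, $\rho(y_u,y_{ub})$ and $a_{|u|+1}^b(y_{ub})$. Each leaf satisfies all the atoms of its address. We identify leaves with the numbers $r<\ell$, and put
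\[
G_r=g(y_r),\quad V_r^b=a_0^b(y_r),\quad G_{\ell+i}=c_i(x),\quad V_{\ell+i-1}^b=(z_i^b\wedge\Box^nz_i^b)^\tau(x),
\]
where $G_{\ell+i}$ is defined also for $i=0$.

By \eqref{h2}, $g$ passes from a left child to its parent, and $h$ from a parent to its right child. By \eqref{h3}, $g$ at a right child gives $h$ at its left sibling, and $G_\ell$ gives $h(x)$. Hence $G_0\supset g(x)$, and $G_{r+1}\supset h(y_r)$ for all $r<\ell$.

By \eqref{h4} and \eqref{h5}, it follows that $G_r$ is implied by the two formulas $V_r^b\supset G_{r+1}$ together in Opponent's rounds, and by either one in Prover's rounds. Backward induction, with \eqref{h6} as the base case, now derives
\[
V_0^{w_0}\wedge\dots\wedge V_{r-1}^{w_{r-1}}\supset G_r
\]
for each position $w_0\dots w_{r-1}$ from which Prover can force a win. The empty position gives $G_0$, and hence $g(x)$.

\smallskip
\emph{Suppose Prover has no winning strategy.} Let $Z$ be the set of positions, ordered by prefix. Call a position \emph{lost} if Prover cannot force a win from it. For $r\leq\ell+m$, let $\gamma_r$ be the set of positions that are not a prefix of any lost position of length $r$. This set is upward closed. In the product model over $Z$, define truth at $(w,u)$ as follows:
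\begin{itemize}
\item for $t\geq1$, $a_t^b$ holds iff $u$ has a $t$-th letter and it is $b$;
\item $a_0^b$ holds iff $u$ is a leaf $r$ and $w$ has set $X_r=b$;
\item $z_i^b$ holds iff $w$ has set $z_i=b$, and $c_i$ holds iff $w\in\gamma_{\ell+i}$;
\item if the leaves extending $u$ are $r,\dots,r'$, then $g$ holds iff $w\in\gamma_r$, and $h$ holds iff $w\in\gamma_{r'+1}$.
\end{itemize}
Then \eqref{h1} holds at $(\varepsilon,\varepsilon)$. So do \eqref{h2} and \eqref{h3}, which only link goals that are valued by the same $\gamma_r$.

For \eqref{h4} and \eqref{h5}, suppose that the conclusion for round $r$ fails at $w$. Then $w$ is a prefix of a lost position $w'$ of length $r$. The position $w'b$ is lost for some $b$ in Opponent's rounds, and for both $b$ in Prover's rounds. Each such $w'b$ refutes the inner implication for the bit $b$. So the premise fails at $w$ too.

For \eqref{h6}, if $c_m$ fails at $w$, then $w$ extends to a complete lost play. The premise fails there, and hence at $w$.

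Thus $H$ holds at $(\varepsilon,\varepsilon)$. The atom $g$ fails there, as the empty position is lost. By Lemma~\ref{lem:product}, $H\supset g\notin L(\tau)$.\qed
\end{proof}

Together with Theorems~\ref{thm:sik} and~\ref{thm:upper}, this answers question (b).

\begin{corollary}
Read criterion $(vi)$ as having a translation in the sense of Definition~\ref{def:tr}. Then every logic meeting $(iv)$, $(v)$ and $(vi)$ is \expspace-hard, and so is not decidable in polynomial space. The logic \sik meets all six criteria and is \expspace-complete.
\end{corollary}

\section{Conclusion and future work}\label{sec:concl}

We have determined how much of backward confluence a compositional first-order explanation requires. A normal diamond must be the standard one, which excludes \fik and \lik. The box is less constrained. Over \fik, the least strengthening with a translation is \sik, the logic of models in which a forward and backward confluent subrelation supports all successors. Its complexity is the lowest compatible with the six criteria.

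Several questions remain. We do not know whether \sik is finitely axiomatisable in the language with $\Box$ and $\Diamond$ alone. It would be useful to have a bi-nested calculus for it, and supported models suggest one with two kinds of modal blocks, only one of which is subject to the backward interaction rule of~\cite{GGO}. We have not settled whether $\ck+\ax4$ and $\wk+\ax4$ have translations. Finally, Theorem~\ref{thm:rigid} concerns first-order definitions, and leaves open whether \fik has a natural higher-order explanation.

\end{document}
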